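# SECOND ORDER DUALITY WITH SUPPORT FUNCTIONS AND EXTRINSICALLY SYMMETRIC SUBMANIFOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $f(x)+s(x|B)$ over a closed connected submanifold $M$ of $\mathbb R^n$, where $M$ and $f$ are of class $C^2$ and $s(\cdot|B)$ is a support function. The second order dual is formed with the induced Hessian, which is required to be positive semidefinite. Suppose that some linear perturbation of $f$ has a positive definite Hessian at some point; this is automatic if $M$ is compact. We prove that weak duality holds for every compact convex $B$ if and only if $M$ is the product of a linear space and a symmetric R-space, and $f$ is an affine function plus a quadratic function of the first factor. For compact submanifolds we also classify the multiobjective second order symmetric dual pairs that satisfy weak duality for all weights and support functions. Strong and converse duality theorems are proved for their convexified forms.

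*Key words and phrases:* Second order symmetric duality, Nondifferentiable multiobjective programming, Newton decrement, Symmetric R-spaces.

## 1. Introduction

Symmetric dual programs go back to Dorn [5] and to Dantzig, Eisenberg and Cottle [4]. Mangasarian [14] and Mond [15] added second order terms to the dual. The aim was to obtain a bound for the optimal value from a point that is only approximately stationary. Support functions entered symmetric duality through Mond and Schechter [16], and were combined with second order terms by Hou and Yang [10] and by Yang et al. [20]. Kim, Lee and Lee [12] then treated the Wolfe and Mond-Weir types together in one multiobjective model.

In these second order theories, weak duality is derived from an assumed inequality such as second order $F$-convexity. Zălinescu [21] found elementary characterizations of many such assumptions. We ask instead which programs satisfy the conclusion. In the model of [12] the dual variable $z$ ranges over an arbitrary compact convex set, so the bound has to survive every linear perturbation of the objective. This makes a complete answer possible, even on nonconvex feasible sets.

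Let $M\subset\mathbb R^n$ be a closed connected $C^2$ submanifold, let $f\in C^2(M)$, and put $f_z(x)=f(x)+z^Tx$. If $r$ is a Newton step for $f_z$ at a point $u$ where the induced Hessian is positive semidefinite, weak duality asserts that

$$f_z(u)-\tfrac12 r^T\nabla^2f_z(u)r\le\inf_M f_z .$$

Assume that $\nabla^2f_z(u)$ is positive definite for at least one pair $(u,z)$. Our main result, Theorem 3.2, states that the bound holds for all $z$, $u$ and $r$ exactly when two conditions are met. First, $M$ is invariant under reflection in each of its normal spaces. Second, $f$ is affine up to a quadratic function of the flat directions of $M$.

By a theorem of Ferus [7, 8], the compact manifolds that occur are the symmetric R-spaces. They include spheres, Grassmannians, and the groups $SO(d)$ and $U(d)$. On them, second order information at one point gives a global bound for a nonconvex problem, with an error of fourth order in $r$. For all other compact real analytic data, the bound fails for an open dense set of $z$.

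Several known results are related to the sufficiency half of the theorem. For the least eigenvalue, lower bounds that are quadratic in the residual are due to Temple [19] and Kato [11]. Takeuchi and Kobayashi [18] showed that generic linear functions on R-spaces are perfect Morse functions, and so have only one local minimum. For convex polynomials on $\mathbb R^n$, Ahmadi, Chaudhry and Zhang [2] proved a quadratic lower bound in which $\frac12$ is replaced by a constant depending on the degree. The description of geodesics in Lemma 2.1 is also known [6, 8, 13]. To our knowledge, the bound on general symmetric R-spaces and its converse are new.

Section 2 collects the geometric facts that we need. Section 3 proves the classification for one objective. Section 4 treats the multiobjective symmetric pair, and Section 5 gives special cases and an example.

## 2. Preliminaries

For $a,b\in\mathbb R^k$, we write $a\le b$ if $b-a\in\mathbb R^k_+\setminus\{0\}$, and $a\nleq b$ for the negation. Between scalars, $\le$ has its usual meaning. The support function of a nonempty compact convex set $B$ is $s(x|B)=\max\{z^Tx:z\in B\}$. We put $\ell_z(x)=z^Tx$.

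A *submanifold* will always be a nonempty, connected, embedded $C^2$ submanifold without boundary that is a closed subset of $\mathbb R^n$. Let $T_u$ be the tangent space of $M$ at $u$, and let $P_u$ be the orthogonal projection onto $T_u$.

**Definition 2.1.** The second fundamental form $II$ of $M$, and the gradient and Hessian of $\varphi\in C^2(M)$, are defined by the expansions

$$x-u=\eta+\tfrac12II(\eta,\eta)+o(|\eta|^2),$$

$$\varphi(x)=\varphi(u)+\nabla\varphi(u)^T\eta+\tfrac12\eta^T\nabla^2\varphi(u)\eta+o(|\eta|^2)$$

as $x\to u$ in $M$, where $\eta=P_u(x-u)$.

These are the usual Riemannian objects for the induced metric [1]. If $M$ is given by regular equations, then $\nabla^2\varphi$ is the projected Hessian of the Lagrangian at the least squares multipliers.

For a normal vector $\nu$, define $A_\nu$ on $T_u$ by $a^TA_\nu b=\nu^TII(a,b)$. Then

$$\nabla\ell_z(u)=P_uz,\qquad \nabla^2\ell_z(u)=A_{z-P_uz}. \tag{1}$$

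In particular, adding a vector of $T_u$ to $z$ does not change the Hessian at $u$. Covariant derivatives are written $\nabla_a$.

If $M$ is compact and $u\in M$ is farthest from the origin, then

$$-u^T(x-u)\ge\tfrac12|x-u|^2\qquad(x\in M). \tag{2}$$

Thus $u$ is the only minimizer of $\ell_{-u}$ on $M$, and $\nabla^2\ell_{-u}(u)\succ0$.

**Definition 2.2.** A $C^\infty$ submanifold $M$ is *extrinsically symmetric* if, for every $u\in M$, it is invariant under the reflection $\sigma_u(x)=x-2P_u(x-u)$.

**Theorem 2.1.** (Ferus [7, 8], Strübing [17]; see also [3]) *A $C^\infty$ submanifold $M$ is extrinsically symmetric if and only if $II$ is parallel. In that case $M=E+M_0$, where $E$ is a linear subspace and $M_0\subset E^\perp$ is compact and extrinsically symmetric. The compact examples are, up to rigid motion, the products of scaled standard embeddings of irreducible symmetric R-spaces.*

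We call all the compact examples, including a point, symmetric R-spaces.

Suppose that $M$ is compact and extrinsically symmetric, and let $\Gamma$ be the closure of the group generated by the $\sigma_u$. This group fixes the centroid of $M$, so it is compact. It is transitive on $M$, because the reflection at the midpoint of a geodesic exchanges its ends. Hence $M$ lies on a sphere, and every point of $M$ is the only minimizer of some linear function.

**Definition 2.3.** For an extrinsically symmetric $M=E+M_0$, let $\mathcal Q(M)$ be the space of functions $a+x_0\mapsto q(a)+z^Tx_0$, where $q$ is a polynomial of degree at most two on $E$. If $M$ is compact, these are just the affine functions.

The next lemma is known [6, 8, 13]. We include a short proof.

**Lemma 2.1.** *Let $M$ be compact and extrinsically symmetric, and let $v\in T_u$. Then $v$ lies in the span of orthonormal vectors $e_j\in T_u$ such that $II(e_i,e_j)=0$ for $i\ne j$, the numbers $\kappa_j=|II(e_j,e_j)|$ are positive, and for all real $\theta_j$,*

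$$\exp_u\Big(\sum_j\frac{\theta_j}{\kappa_j}e_j\Big)=u+\sum_j\Big(\frac{\sin\theta_j}{\kappa_j}\,e_j+\frac{1-\cos\theta_j}{\kappa_j^2}\,II(e_j,e_j)\Big). \tag{3}$$

*Proof.* For $a\in T_u$, define a skew operator $\Phi_a$ on $\mathbb R^n$ by $\Phi_ab=II(a,b)$ on tangent vectors and $\Phi_a\nu=-A_\nu a$ on normal vectors. By the Gauss and Ricci equations, $-[\Phi_b,\Phi_c]$ is the direct sum of the tangent and normal curvature operators $R(b,c)$ and $R^\perp(b,c)$. Since $II$ is parallel, every $J=[\Phi_b,\Phi_c]$ satisfies

$$J\,II(a,a')=II(Ja,a')+II(a,Ja'). \tag{4}$$

Put $w(a)=A_{II(a,a)}a$. By (4) and the skewness of $J$,

$$w(a)^TJa=\tfrac12II(a,a)^TJ\,II(a,a)=0.$$

The pair symmetry of $R$ now gives $R(a,w(a))=0$. So $[\Phi_a,\Phi_{w(a)}]$ vanishes on $T_u$, and by (4) it vanishes on the span of the values of $II$. Every $\Phi_b$ kills the normal vectors orthogonal to that span. Hence $[\Phi_a,\Phi_{w(a)}]=0$.

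Let $S\ni v$ be a maximal subspace of $T_u$ on which the $\Phi_a$ commute. The maps $Y\mapsto[\Phi_a,Y]$, $a\in S$, are commuting skew operators on the space of matrices, so they are simultaneously diagonalizable over $\mathbb C$. Therefore, for $a$ in a dense subset of $S$, every matrix that commutes with $\Phi_a$ commutes with all $\Phi_b$, $b\in S$. Maximality gives $w(a)\in S$ for these $a$, and continuity gives it for all $a\in S$.

The expression $\Phi_a\Phi_bc$ is symmetric in $a,b,c\in S$, and $\Phi_a\Phi_aa=-w(a)$. By polarization, the commuting symmetric operators $\Phi_a\Phi_b$ preserve $S$. Let $(e_j)$ be an orthonormal basis of $S$ consisting of common eigenvectors. For $i\ne j$,

$$|II(e_i,e_j)|^2=(\Phi_{e_i}e_j)^T\Phi_{e_j}e_i=-e_i^T\Phi_{e_j}\Phi_{e_i}e_j=0.$$

So for $a=\sum t_je_j$ we have $\Phi_ae_j=t_jII(e_j,e_j)$ and $\Phi_a^2e_j=-t_j^2\kappa_j^2e_j$.

Let $\gamma(t)=\exp_u(ta)$, and let $\Pi(t)$ be parallel transport of the tangent and normal spaces along $\gamma$. Then $\Pi'=\Phi_{\gamma'}\Pi=\Pi\Phi_a$, because $II$ is parallel. Hence $\gamma'(t)=e^{t\Phi_a}a$. If some $\kappa_j$ were zero, $M$ would contain a line. So every $\kappa_j$ is positive, and integration gives (3). ∎

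## 3. Second Order Duality on Submanifolds

Let $M$ be a submanifold, let $f\in C^2(M)$, and write $f_z=f+\ell_z$. We consider the following pair.

$$\begin{array}{lll}(P)&\text{Minimize}&f(x)+s(x|B)\\&\text{subject to}&x\in M,\\[4pt](D)&\text{Maximize}&f_z(u)-\tfrac12r^T\nabla^2f_z(u)r\\&\text{subject to}&\nabla f_z(u)+\nabla^2f_z(u)r=0,\quad\nabla^2f_z(u)\succeq0,\\&&u\in M,\quad r\in T_u,\quad z\in B.\end{array}$$

The semidefiniteness constraint cannot be omitted, since otherwise a maximizer of $f_z$ would be feasible. In [12] it is implicit, because second order $F$-convexity is assumed there for all $r$.

Weak duality for every $B$ is equivalent to weak duality for every one-point set $B=\{z\}$. That is, for all $z$ and all feasible $(u,r)$,

$$f_z(u)-\tfrac12r^T\nabla^2f_z(u)r\le f_z(x)\qquad(x\in M). \tag{5}$$

**Theorem 3.1.** (Weak Duality) *Let $M$ be extrinsically symmetric and $\varphi\in\mathcal Q(M)$. Suppose that $H=\nabla^2\varphi(u)\succeq0$, and put $g=\nabla\varphi(u)$.*

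(i) *For $x\in M$ and $\eta=P_u(x-u)$, we have $\varphi(x)\ge\varphi(u)+g^T\eta+\frac12\eta^TH\eta$.*

(ii) *Let $g+Hr=0$ and $\delta=\frac12r^THr$. Let $\kappa$ be the maximum of $|II(a,a)|$ over unit vectors $a\in T_u$. Then*

$$\Big(1-\frac{\kappa^2|r|^2}{4}\Big)\delta\le\varphi(u)-\inf_M\varphi\le\delta. \tag{6}$$

(iii) *If moreover $M$ is compact, $H\succ0$, and $\varphi(x)=\varphi(u)-\delta$ for some $x\in M$, then $x=u$ and $r=0$.*

*Proof.* The Hessian and the Newton equation split along $E\oplus E^\perp$, and the Taylor expansion of the quadratic part is exact. We may therefore assume that $M$ is compact and $\varphi=\ell_z$.

By the Hopf-Rinow theorem and Lemma 2.1, every $x\in M$ has the form (3), and then $\eta=\sum\kappa_j^{-1}\sin\theta_j\,e_j$. By (1), $e_i^THe_j=0$ for $i\ne j$. Put $h_j=e_j^THe_j=z^TII(e_j,e_j)\ge0$. Since $1-\cos\theta-\frac12\sin^2\theta=\frac12(1-\cos\theta)^2$, we obtain

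$$\varphi(x)-\varphi(u)=g^T\eta+\tfrac12\eta^TH\eta+\sum_j\frac{h_j(1-\cos\theta_j)^2}{2\kappa_j^2}. \tag{7}$$

This proves (i). If $g=-Hr$, then

$$g^T\eta+\tfrac12\eta^TH\eta=\tfrac12(\eta-r)^TH(\eta-r)-\delta,$$

which gives the upper bound in (6). If $H\succ0$, equality requires $\eta=r$ and $\cos\theta_j=1$ for all $j$. This proves (iii).

For the lower bound, apply Lemma 2.1 to $r$ and write $r=\sum t_je_j$. Then $g^Te_j=-h_jt_j$ and $\delta=\frac12\sum h_jt_j^2$. Let $x$ be the point (3) with $\theta_j=\arctan(\kappa_jt_j)$. Using $\sqrt{1+y}\ge1+y/2-y^2/8$ for $y\ge0$, we get

$$\varphi(u)-\varphi(x)=\sum_j\frac{h_j}{\kappa_j^2}\Big(\sqrt{1+\kappa_j^2t_j^2}-1\Big)\ge\sum_j\frac{h_jt_j^2}{2}\Big(1-\frac{\kappa_j^2t_j^2}{4}\Big).$$

Since $\kappa_j^2t_j^2\le\kappa^2|r|^2$, the proof is complete. ∎

Our main theorem says that there are no other examples.

**Theorem 3.2.** (Classification) *Let $M$ be a submanifold and $f\in C^2(M)$. Suppose that $M$ is compact or, more generally, that $\nabla^2f_z(u)\succ0$ for some $u\in M$ and $z\in\mathbb R^n$. Then the following are equivalent.*

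(i) *Weak duality holds between $(P)$ and $(D)$ for every compact convex set $B$.*

(ii) *$M$ is extrinsically symmetric and $f\in\mathcal Q(M)$.*

We prepare the proof with two lemmas. They concern the equations

$$\nabla_aII=0,\qquad\nabla_a(\nabla^2f)=-A_{II(a,\nabla f)}\qquad\text{for all tangent vectors }a. \tag{8}$$

Where $II$ is parallel, differentiation of (1) shows that every $\ell_z$ satisfies the second equation.

**Lemma 3.1.** *Let $Z\subset\mathbb R^n$ be open. Suppose that (5) holds for all $z\in Z$ and all feasible $(u,r)$ with $\nabla^2f_z(u)\succ0$. Let $z_0\in Z$ and $u_0\in M$ satisfy $\nabla f_{z_0}(u_0)=0$ and $\nabla^2f_{z_0}(u_0)\succ0$. Then, near $u_0$, both $M$ and $f$ are of class $C^\infty$ and (8) holds.*

*Proof.* Parametrize $M$ near $u_0$ by $X(\xi)=u_0+\xi+h(\xi)$, where $\xi\in T_{u_0}$, the map $h$ takes values in the normal space, $h(0)=0$ and $Dh(0)=0$. Put $F=f\circ X$, and put $\psi_c=F+c^Th$ for normal vectors $c$. Let $c_0$ be the normal component of $z_0$.

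Take $\xi$ small and $c$ near $c_0$. Then $z=c-D\psi_c(\xi)^T$ is near $z_0$, and $u=X(\xi)$ is a critical point of $f_z$. The Hessian $H=\nabla^2f_z(u)$ is positive definite, and $DX^THDX=D^2\psi_c(\xi)$.

Let $x=X(\xi+a)$ with $a$ small, and let $\eta=P_u(x-u)$. The vector $z'=z-H\eta$ lies in $Z$. By (1), the pair $(u,\eta)$ is feasible for $z'$, with the same Hessian $H$. Inequality (5) for $z'$ now reads

$$f_z(x)-f_z(u)\ge\tfrac12\eta^TH\eta. \tag{9}$$

Projecting $X(\xi+a)-X(\xi)$ onto the range of $DX(\xi)$ gives

$$\eta=DX(\xi)\Big(a+\tfrac12\beta(\xi,a)+o(|a|^2)\Big),\qquad\beta=(I+Dh^TDh)^{-1}Dh^TD^2h[a,a].$$

The error term is uniform in small $\xi$, because $D^2h$ is locally uniformly continuous. Thus (9) becomes

$$\psi_c(\xi+a)-\psi_c(\xi)-D\psi_c(\xi)a-\tfrac12D^2\psi_c(\xi)[a,a]\ge\tfrac12D^2\psi_c(\xi)[a,\beta(\xi,a)]-o(|a|^3),$$

again uniformly in $\xi$.

Convolve this inequality in $\xi$ with a nonnegative mollifier $\rho_\varepsilon$. Replace $a$ by $ta$, divide by $t^3$, and let $t\downarrow0$. We obtain

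$$D^3(\rho_\varepsilon*\psi_c)[a,a,a]\ge3\,\rho_\varepsilon*\big(D^2\psi_c[a,\beta(\cdot,a)]\big).$$

Both sides are odd in $a$, so they are equal. The right side converges locally uniformly as $\varepsilon\to0$. Hence $\psi_c$ is of class $C^3$, and

$$D^3\psi_c[a,a,a]=3D^2\psi_c[a,\beta]. \tag{10}$$

Since $c$ ranges over an open set, $F$ and every component of $h$ are $C^3$ and satisfy (10). The right side of (10) is a smooth function of derivatives of order at most two. By induction, $F$ and $h$ are $C^\infty$. Since $\beta(0,a)=0$, we also have $D^3F(0)=0$ and $D^3h(0)=0$.

Let $\gamma$ be the geodesic with $\gamma(0)=u_0$ and $\gamma'(0)=v$. Then

$$\gamma''(0)=II(v,v),\qquad\gamma'''(0)=(\nabla_vII)(v,v)-A_{II(v,v)}v.$$

So $\gamma(t)=X(\xi(t))$ with $\xi(t)=tv-\frac{t^3}6A_{II(v,v)}v+O(t^4)$. Comparing the coefficients of $t^3$ in $h(\xi(t))$ and in $F(\xi(t))$, we find at $u_0$ that

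$$(\nabla_vII)(v,v)=0,\qquad v^T\nabla_v(\nabla^2f)v=-II(v,v)^TII(v,\nabla f). \tag{11}$$

Every point near $u_0$ satisfies the hypothesis imposed on $u_0$, with a nearby value of $z_0$. So (11) holds on a neighborhood of $u_0$.

The covariant derivative of $II$ is totally symmetric by the Codazzi equation, and hence it vanishes on this neighborhood. Now fix $u$ in the neighborhood and put $\chi=f-\ell_{\nabla f(u)}$. Since $\nabla\chi(u)=0$, the Ricci identity shows that the third covariant derivative of $\chi$ at $u$ is totally symmetric. It vanishes on the diagonal, because both $f$ and $\ell_{\nabla f(u)}$ satisfy (11). It is therefore zero, which is the second equation of (8). ∎

**Lemma 3.2.** *If $M$ and $f$ are $C^\infty$ and (8) holds on $M$, then $M$ is extrinsically symmetric and $f\in\mathcal Q(M)$.*

*Proof.* By Theorem 2.1, $M=E+M_0$ is extrinsically symmetric. A vector $b\in E$ is a parallel tangent field with $II(b,\cdot)=0$. By (8), the function $b^T\nabla f$ has zero Hessian, so it is affine along geodesics. It is therefore affine in the variable in $E$ and constant in the variable in the compact factor $M_0$. Hence $f(a+x_0)=q(a)+\varphi(x_0)$, where $q$ has degree at most two and $\varphi$ satisfies (8) on $M_0$.

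Along a geodesic, (8) gives a linear system of ordinary differential equations for the value, gradient and Hessian of a solution. So a solution is determined by these data at one point.

Fix $u\in M_0$ and put $\chi=\varphi-\ell_{\nabla\varphi(u)}$. Both $\chi$ and $\chi\circ\sigma_u$ solve (8), and they have the same value, gradient and Hessian at $u$. Thus they coincide, and $\varphi\circ\sigma_u-\varphi$ is affine on $M_0$.

The affine functions on $M_0$ form a finite dimensional space that is invariant under $\Gamma$. It follows that $\varphi\circ\tau-\varphi$ is affine for every $\tau\in\Gamma$. Average this function over $\Gamma$ with respect to Haar measure. The average of $\varphi\circ\tau$ is constant because $\Gamma$ is transitive. Hence $\varphi$ is affine. ∎

*Proof of Theorem 3.2.* Theorem 3.1 shows that (ii) implies (i). Assume (i), and let $U$ be the set of points $u$ at which $\nabla^2f(u)+A_\nu\succ0$ for some normal vector $\nu$. By (1), $U$ is open. It is nonempty by hypothesis, or by (2) if $M$ is compact. Applying Lemma 3.1 with $z_0=\nu-\nabla f(u)$, we see that the data are smooth and satisfy (8) on $U$.

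We claim that $U=M$. Otherwise there is a $C^1$ curve $\gamma:[0,1]\to M$ with $\gamma([0,1))\subset U$ and $\gamma(1)\notin U$. Choose a normal vector $\nu(0)$ with $\nabla^2f+A_{\nu(0)}\succ0$ at $\gamma(0)$. Extend it to a normal field on $[0,1)$ by solving

$$\nabla_{\gamma'}\nu=II(\gamma',\nabla f)$$

in the normal bundle. The right side is bounded, so $\nu$ is bounded.

By (8), the operator $\nabla^2f+A_\nu$ is parallel along $\gamma$ on $[0,1)$. Its least eigenvalue is therefore a positive constant. Passing to a limit point of $\nu(t)$ as $t\to1$ gives $\gamma(1)\in U$, a contradiction. Thus $U=M$, and Lemma 3.2 gives (ii). ∎

**Corollary 3.1.** *A compact submanifold $M$ lies in the closed convex hull of each of its osculating paraboloids $\{u+a+\frac12II(a,a):a\in T_u\}$ if and only if it is a symmetric R-space.*

*Proof.* Take $f=0$. The infimum of $\ell_z$ on the paraboloid at $u$ is finite exactly when some $(u,r)$ is feasible for $z$, and it then equals the dual objective. By the separation theorem, the inclusions are equivalent to (5) for all $z$. Now apply Theorem 3.2. ∎

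**Corollary 3.2.** *Let $M$ be compact, and let $M$ and $f$ be real analytic. Then either $M$ is a symmetric R-space and $f$ is affine, or (5) fails for an open dense set of vectors $z$.*

*Proof.* The set of $z$ for which (5) fails at a feasible point with positive definite Hessian is open. Suppose that it misses a nonempty open set $Z$. By Sard's theorem, $f_{z_0}$ is a Morse function for some $z_0\in Z$. Lemma 3.1, applied at a minimizer of $f_{z_0}$, gives (8) on an open set. By analyticity, (8) holds on $M$, and Lemma 3.2 applies. ∎

In particular, let a compact analytic submanifold $M\subset\mathbb R^k$ be the set of attainable objective vectors of a multiobjective program. If the second order bounds are valid for all positive weights, then $M$ is a symmetric R-space.

## 4. Second Order Symmetric Duality

Let $M\subset\mathbb R^n$ and $N\subset\mathbb R^m$ be submanifolds, and let $f:M\times N\to\mathbb R^k$ be of class $C^2$. Let $B_i\subset\mathbb R^n$ and $C_i\subset\mathbb R^m$, $i=1,\dots,k$, be compact convex sets. A *weight* is a vector $\lambda$ with positive entries whose sum is one. Given a weight, put

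$$\psi=\sum_i\lambda_i\big(f_i(x,\cdot)-\ell_{w_i}\big)\ \text{ on }N,\qquad\varphi=\sum_i\lambda_i\big(f_i(\cdot,v)+\ell_{z_i}\big)\ \text{ on }M.$$

We consider the following pair, in which both programs use the same weight.

$$\begin{array}{lll}(SP)&\text{Minimize}&K=(K_1,\dots,K_k),\\&&K_i=f_i(x,y)+s(x|B_i)-w_i^Ty-\tfrac12p^T\nabla^2\psi(y)p\\&\text{subject to}&\nabla\psi(y)+\nabla^2\psi(y)p=0,\quad\nabla^2\psi(y)\preceq0,\\&&x\in M,\quad y\in N,\quad p\in T_yN,\quad w_i\in C_i,\\[6pt](SD)&\text{Maximize}&G=(G_1,\dots,G_k),\\&&G_i=f_i(u,v)-s(v|C_i)+z_i^Tu-\tfrac12r^T\nabla^2\varphi(u)r\\&\text{subject to}&\nabla\varphi(u)+\nabla^2\varphi(u)r=0,\quad\nabla^2\varphi(u)\succeq0,\\&&u\in M,\quad v\in N,\quad r\in T_uM,\quad z_i\in B_i.\end{array}$$

**Theorem 4.1.** (Weak Duality) *Let $M$ and $N$ be extrinsically symmetric. Suppose that $f_i(\cdot,v)\in\mathcal Q(M)$ and $f_i(x,\cdot)\in\mathcal Q(N)$ for all $i$, $x$ and $v$. Then $\lambda^TK\ge\lambda^TG$, and hence $K\nleq G$, for all feasible points.*

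*Proof.* Put $L=\lambda^Tf$. Applying Theorem 3.1 to $-\psi$ and to $\varphi$, we have

$$\begin{aligned}\lambda^TK&\ge L(x,v)+\sum_i\lambda_i\big(s(x|B_i)-w_i^Tv\big)\\&\ge L(x,v)+\sum_i\lambda_i\big(z_i^Tx-s(v|C_i)\big)\ \ge\ \lambda^TG.\end{aligned}\tag{12}$$

Since $\lambda$ has positive entries, $K\le G$ is impossible. ∎

We call $f$ *bi-affine* if it is the restriction of a map on $\mathbb R^n\times\mathbb R^m$ that is affine in each variable. Even then the pair can have a gap. For $k=1$, two unit circles, $f=x^Ty$ and $B_1=C_1=\{0\}$, the optimal values are $1$ and $-1$.

The *convexified programs* are obtained by allowing $x\in\operatorname{conv}M$ in $(SP)$ and $v\in\operatorname{conv}N$ in $(SD)$. For bi-affine $f$, the chain (12) remains valid for them, because $\varphi$ and $\psi$ are affine.

**Theorem 4.2.** (Strong Duality) *Let $M$ and $N$ be symmetric R-spaces, let $f$ be bi-affine, and fix a weight $\lambda$. Then the convexified programs have feasible points with $p=0$, $r=0$ and $\lambda^TK=\lambda^TG$. These points are properly efficient for the programs with $\lambda$ fixed.*

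*Proof.* Consider the game with payoff

$$L(x,v)+\sum_i\lambda_i(z_i^Tx-w_i^Tv).$$

The minimizer chooses $(x,w)\in\operatorname{conv}M\times\prod C_i$, and the maximizer chooses $(v,z)\in\operatorname{conv}N\times\prod B_i$. The payoff is affine in each player's variable, and the strategy sets are compact and convex. By the minimax theorem there is a saddle point $(\bar x,\bar w;\bar v,\bar z)$, with value $V$.

Let $\bar y$ maximize over $N$ the function $\psi$ formed with $(\bar x,\bar w)$. Then $(\bar x,\bar y,\bar w,p=0)$ is feasible. Its value $\lambda^TK$ is the maximum of the payoff against $(\bar x,\bar w)$, which is $V$. In the same way, a minimizer $\bar u\in M$ of the function $\varphi$ formed with $(\bar v,\bar z)$ gives a dual feasible point with $r=0$ and $\lambda^TG=V$.

By (12), both points optimize the weighted objectives. They are therefore properly efficient by Geoffrion's theorem [9]. ∎

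**Theorem 4.3.** (Converse Duality) *Under the assumptions of Theorem 4.2, let $(x,y,w,p)$ and $(u,v,z,r)$ optimize $\lambda^TK$ and $\lambda^TG$ in the convexified programs.*

(i) *If $\nabla^2\psi(y)$ is nonsingular, then $p=0$ and $v=y$.*

(ii) *If $\nabla^2\varphi(u)$ is nonsingular, then $r=0$ and $x=u$.*

(iii) *If both are nonsingular, then the two points are feasible for $(SP)$ and $(SD)$, and $K=G$.*

*Proof.* By Theorem 4.2, equality holds throughout (12). Write $x$ as a convex combination, with positive coefficients, of points of $M$. Equality in the last step of (12) shows that each of these points attains the dual bound for $\varphi$. Theorem 3.1(iii) now gives (ii), and (i) follows in the same way.

Equality in the middle step gives $z_i^Tx=s(x|B_i)$ and $w_i^Tv=s(v|C_i)$ for every $i$. Together with (i) and (ii), this proves (iii). ∎

**Theorem 4.4.** (Classification) *Let $M$ and $N$ be compact. Then $K\nleq G$ holds for all weights, all sets $B_i$ and $C_i$, and all feasible points of $(SP)$ and $(SD)$ if and only if $M$ and $N$ are symmetric R-spaces and $f$ is bi-affine.*

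*Proof.* Sufficiency is Theorem 4.1. For necessity we use only one-point sets $B_i=\{z_i\}$ and $C_i=\{w_i\}$. For these,

$$K_i-G_i=f_i(x,y)-f_i(u,v)+z_i^T(x-u)-w_i^T(y-v)-\tfrac12p^T\nabla^2\psi(y)p+\tfrac12r^T\nabla^2\varphi(u)r.$$

We first show that $\lambda^TK\ge\lambda^TG$. This is clear if $(x,y)=(u,v)$. Otherwise, replace $z_i$ by $z_i+t_i(x-u)$ and $w_i$ by $w_i-t_i(y-v)$, where $\sum\lambda_it_i=0$. The functions $\varphi$ and $\psi$ do not change, so feasibility is preserved. The $t_i$ can be chosen so that every $K_i-G_i$ equals $\lambda^T(K-G)$. The hypothesis then shows that this number is not negative.

Now let $v$ be the only minimizer on $N$ of a linear function $\ell_w$. Such a point exists by (2). Fix $z\in\mathbb R^n$, and take $z_i=z$ and $w_i=tw$ for all $i$. For $x\in M$, a maximizer $y$ of $\psi$ gives a primal feasible point with $p=0$. Thus every dual feasible $(u,r)$ satisfies

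$$\varphi(u)-\tfrac12r^T\nabla^2\varphi(u)r\le z^Tx+\max_{y\in N}\big[L(x,y)-t\,w^T(y-v)\big].$$

The left side does not depend on $t$. As $t\to\infty$, the right side tends to $z^Tx+L(x,v)$, by the compactness of $N$ and the choice of $v$. So (5) holds for the function $L(\cdot,v)$ and every $z$. By Theorem 3.2, $M$ is a symmetric R-space and $L(\cdot,v)$ is affine.

Exchanging the two programs shows that $N$ is also a symmetric R-space. Every point of $M$ or $N$ is therefore the only minimizer of a linear function, so the argument applies at every point. Since the weights span $\mathbb R^k$, each $f_i$ is affine in each variable separately.

Finally, choose points $x_j\in M$ that form an affine basis of the affine hull of $M$, with barycentric coordinates $b_j$. Then $f(x,y)=\sum_jb_j(x)f(x_j,y)$, which is bi-affine. ∎

## 5. Special Cases

### 5.1. Euclidean Programs

Take $M=\mathbb R^n$ and $N=\mathbb R^m$, with $z_i=z$ and $w_i=w$ for all $i$. Then $(SP)$ and $(SD)$ are the Mond-Weir type programs of [12], with equality constraints and with the signs of the Hessians prescribed.

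The proof of Theorem 4.1 uses the multipliers only through the middle step of (12). If we require $x\in\mathbb R^n_+$ and $v\in\mathbb R^m_+$, that step remains valid for $z_i\in B_i-\mathbb R^n_+$ and $w_i\in C_i-\mathbb R^m_+$. In the Euclidean case this gives the Wolfe type programs of [12], with these sign conditions added.

### 5.2. Eigenvalue Sums and the Procrustes Problem

Let $M$ be the set of orthogonal projectors of rank $l$ among the symmetric $d\times d$ matrices, where $0<l<d$. At $u=\operatorname{diag}(I,0)$, the reflection $\sigma_u$ is conjugation by $\operatorname{diag}(I,-I)$. So $M$ is extrinsically symmetric, and $\kappa^2=2$.

Let $A$ be symmetric, with diagonal blocks $A_1,A_2$ and lower left block $W$. The Hessian of $x\mapsto\operatorname{tr}(Ax)$ at $u$ is positive definite exactly when $\lambda_{\max}(A_1)<\lambda_{\min}(A_2)$. In that case, solve $A_2Y-YA_1=W$ and put $\delta=\operatorname{tr}(W^TY)$. By (6), the sum $\Sigma_l$ of the $l$ least eigenvalues of $A$ satisfies

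$$\operatorname{tr}A_1-\delta\le\Sigma_l\le\operatorname{tr}A_1-(1-\|Y\|_F^2)\,\delta.$$

For $l=1$, the lower bound is the familiar Schur complement estimate.

For $M=SO(d)$, $d\ge2$, and $u=I$, we have $\sigma_u(x)=x^T$ and $\kappa^2=\frac12$. Write a square matrix as $A=S+W$, with $S$ symmetric and $W$ skew. Suppose that the two least eigenvalues of $S$ have a positive sum. Let $Y$ be the skew solution of $SY+YS=2W$, and put $\delta=\frac12\operatorname{tr}(W^TY)$. Then

$$\operatorname{tr}S+\big(1-\tfrac18\|Y\|_F^2\big)\delta\le\max_{x\in SO(d)}\operatorname{tr}(A^Tx)\le\operatorname{tr}S+\delta.$$

### 5.3. Remarks and Example

(1) On a unit sphere with a linear objective and $H\succ0$, the exact gap $\varphi(u)-\min\varphi$ equals $2\delta/(1+\sqrt{1+|r|^2})$. So neither constant in (6) can be improved.

(2) The definiteness hypothesis of Theorem 3.2 cannot be dropped. On the surface $x_3=x_1x_2$ with $f=0$, the dual is feasible only for $z=0$, so weak duality holds trivially.

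(3) The strong duality theorem of [12] assumes that a matrix of third derivatives is definite at the solution. For $(P)$ and $(D)$ with $M=\mathbb R^n$, Lemma 3.1 shows that weak duality for all nearby $z$ makes the third derivatives vanish at a nondegenerate minimizer. For this reason no such hypothesis appears here.

(4) The classification concerns the induced Hessian and the coefficient $\frac12$. We make no claim about other connections on $M$. The following example shows that a larger coefficient admits further manifolds.

**Example 1.** Let $M=\{x\in\mathbb R^{d\times l}:x^Tx=I\}$ with $2\le l<d$. By homogeneity, it suffices to consider $u=\binom I0$. For $x=\binom{X_1}{X_2}$, we have $\sigma_u(x)=\binom{X_1^T}{-X_2}$. If the columns of $x$ are the standard basis vectors numbered $2,\dots,l+1$, then $\sigma_u(x)$ has a zero column. Hence $M$ is not extrinsically symmetric. By Corollary 3.2, weak duality fails for an open dense set of linear objectives.

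It does hold when $\frac12r^THr$ is replaced by $r^THr$. Write $X_1=I-\Sigma+W$, with $\Sigma$ symmetric and $W$ skew, so that $\eta=\binom W{X_2}$. Let $\varphi(x)=\operatorname{tr}(z^Tx)$, and let $\Lambda$ be the symmetric part of $-u^Tz$. Then

$$\varphi(x)-\varphi(u)=\langle g,\eta\rangle+\operatorname{tr}(\Lambda\Sigma),\qquad\langle\eta,H\eta\rangle=\operatorname{tr}(\Lambda\eta^T\eta).$$

Since $l<d$, the condition $H\succeq0$ implies $\Lambda\succeq0$.

Both $X_1$ and $X_1^T$ are contractions. Therefore each of $|(I-X_1)a|^2$, $|(I-X_1^T)a|^2$ and $|X_2a|^2$ is at most $2a^T\Sigma a$, and so is $|Wa|^2$. It follows that $\eta^T\eta\preceq4\Sigma$. For $g=-Hr$ we conclude that

$$\varphi(x)-\varphi(u)\ge\langle g,\eta\rangle+\tfrac14\langle\eta,H\eta\rangle\ge-\langle r,Hr\rangle.$$
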